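# Equivalence of Omega-Regular Reward Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $\omega$-regular reward machine asks a reinforcement learning agent to maximise first the probability of a Büchi condition and then a discounted reward, and it lets the agent resolve its nondeterminism. This paper asks when two such machines have the same optimal value in every Markov decision process (MDP). We show that this is undecidable for every rational discount factor, even if the agent makes a single choice and the machines agree in all deterministic environments. If the underlying Büchi automata are good for MDPs, the largest difference in value over all environments can be computed to any precision. It can be computed exactly if the choice is paid for at the moment it is made. For arbitrary Büchi automata it cannot be approximated, although the Büchi probabilities alone can be compared in exponential time. Finally, we decide in exponential time whether a machine is equivalent to an $\omega$-regular specification paired with a deterministic reward machine.

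## 1 Introduction

In reinforcement learning (RL), a task is increasingly handed to the agent as a program. Reward machines [1] describe quantitative preferences, and Büchi automata describe requirements on infinite behaviour. The $\omega$-regular reward machines ($\omega$-RMs) of Hahn et al. [2] combine the two lexicographically. They may be nondeterministic, and the agent chooses their transitions. This is how they express promises, advances and repairs.

Programs get rewritten: a designer deletes an option, merges states, or changes the translation from temporal logic. Since the environment in RL is unknown, a rewrite should be correct in every environment. This paper studies whether such correctness can be checked.

### 1.1 Rewriting Reward Programs

For deterministic machines, it is enough to compare their behaviour on each word. Once the agent has choices, this test is unsound.

**Example 1.1 (Office Drinks).** A robot must fetch a drink one step before it learns whether coffee or tea is wanted. The right drink pays $1$ and the wrong one pays $0$. It may instead fetch water, which always pays $\gamma\in(0,1)$. Can the water option be deleted?

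No single word reveals the deletion, because the right drink beats water. On the other hand, neither drink can replace water on all words. The correct answer is that water can be deleted exactly when $\gamma\le 1/2$, because a coin toss between the two drinks earns $1/2$ in every environment.

The Büchi condition adds a difficulty of its own.

**Example 1.2 (Office Promise).** The robot may collect an advance by promising to deliver mail infinitely often. It can afford the promise only if keeping it costs no acceptance probability at all. An arbitrarily unlikely event in the distant future can therefore cancel a reward in the first step. Despite discounting, a finite horizon does not determine the value even approximately.

### 1.2 Contributions

Call the Büchi automaton of an $\omega$-RM its *skeleton*. The *excess* of one machine over another is the supremum, over all MDPs, of the difference of their discounted values. Decidability depends on whether the skeletons are good for MDPs (GFM), and on when a choice is paid for. In a *prepaid* machine the agent may leave a deterministic track once, and earns nothing after that step.

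| Machines | Equivalence | Excess | Theorems |
|---|---|---|---|
| No rewards | in EXPTIME | | 3.5 |
| GFM skeletons | undecidable, even with one choice | computable to any precision | 3.6, 3.9 |
| Prepaid, GFM skeletons | decidable | rational and computable | 3.10 |
| Prepaid, arbitrary skeletons | undecidable | not approximable | 3.7 |

We also determine when the rewards can be made deterministic (Theorem 3.11). This is possible exactly when the agent loses nothing by choosing transitions without hindsight, and the property is decidable in exponential time. As a by-product, history-determinism of discounted-sum automata on infinite words is decidable in polynomial time. The best earlier bound we know of is NP ∩ coNP [12].

### 1.3 Related Work

Hahn et al. [2, 3] optimise a given objective in a given environment. Transformations and distances for Markovian rewards are studied in [4, 5]. We know of no earlier work comparing nondeterministic reward machines across all MDPs.

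The closest work concerns GFM automata [6]. Schewe, Tang and Zhanabekova [7] decide this property in exponential time, using tree automata and language-preserving transitions. We use both ideas. Theorem 3.5 extends their result to the comparison of two arbitrary automata, and Theorem 3.11 extends it to rewards.

On words, discounted-sum automata with discount factor $1/k$ can be determinised and hence compared [8]. With several discount factors, comparison is undecidable [9]. Theorem 3.6 needs only one factor, which may be $1/2$, and its machines agree on all words. History-deterministic discounted-sum automata are known to be determinisable by pruning [10, 11].

Probabilistic automata have been used to prove undecidability for randomised resolution of nondeterminism [13, 14]. The new point in Theorem 3.6 is that one choice per run suffices. Theorem 3.7 uses the known device of simulating a coin by a sum of two numbers [15]. Theorem 3.9 uses the minimax principle for online algorithms against an oblivious adversary [16, 17].

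## 2 Preliminaries

Throughout, $\lambda\in(0,1)$ is a rational discount factor and $\Sigma$ is an explicitly given finite alphabet. Any alphabet can be padded to the form $2^{AP}$ by duplicating letters. A *lasso* is an ultimately periodic word. Every nonempty $\omega$-regular language contains a lasso, and every $\omega$-regular language $L$ has finitely many *residuals* $x^{-1}L=\{w: xw\in L\}$.

### 2.1 Markov Decision Processes

An MDP $\mathcal M$ has finitely many states and actions, an initial state $s_0$, a probabilistic transition function $T$, and a labelling $\ell$ of states by letters. A *chain* is an MDP with one action. The *successors* of a chain state $s$ are the states $s'$ with $T(s,s')>0$.

We write $\Pr_s$ for the law of the word that a chain generates from $s$, beginning with $\ell(s)$. For the initial state of a chain $\mathcal C$ we write $\Pr_{\mathcal C}$ and $\mathbb E_{\mathcal C}$. We identify a lasso with a deterministic chain that generates it.

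### 2.2 Omega-Regular Reward Machines

**Definition 2.1 ($\omega$-RM [2]).** An $\omega$-RM is a tuple $\mathcal R=(\Sigma,U,u_0,\delta,\rho,F)$, where

- $U$ is a finite set of states and $u_0\in U$ is initial,
- $\delta(u,a)\subseteq U$ is a nonempty set of successors for each state $u$ and letter $a$,
- $\rho$ assigns a rational reward to each transition, and
- $F$ is the set of accepting transitions.

A run is *accepting* if it uses $F$ infinitely often. Its *return* is $\sum_{t\ge0}\lambda^t\rho(u_t,a_t,u_{t+1})$. We write $L_u$ for the language accepted from $u$. We put $B=\max|\rho|/(1-\lambda)$, with the maximum taken over all machines under discussion.

In state $(s,u)$ of the product $\mathcal M\times\mathcal R$, the agent picks an action and some $u'\in\delta(u,\ell(s))$. The next MDP state is drawn afterwards. Let $p(s,u)$ be the optimal acceptance probability, and let $p_{\mathcal R}(\mathcal M)=p(s_0,u_0)$. Strategies attaining it are *Büchi-optimal*. The supremum of their expected returns is $v_{\mathcal R}(\mathcal M)$.

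A move at $(s,u)$ is *safe* if the expected value of $p$ after the move equals $p(s,u)$. A strategy is safe if all its moves are.

**Lemma 2.2 ([2, Section 3.1]).** *Some positional strategy is Büchi-optimal from every state. Playing safely for $n$ steps and then switching to it is Büchi-optimal. Moreover, $v_{\mathcal R}(\mathcal M)$ is the maximal expected return of a safe strategy, and one positional safe strategy attains this maximum from every state.*

The skeleton is *GFM* if $p_{\mathcal R}(\mathcal C)=\Pr_{\mathcal C}(L_{u_0})$ for every chain $\mathcal C$. This agrees with the usual definition over MDPs and is decidable in exponential time [7]. Every $\omega$-regular language has a GFM Büchi automaton [6].

### 2.3 Probabilistic Automata

A probabilistic automaton over $\Gamma$ has a finite state set $Q$, an initial state $q_0$, a set of final states, and a rational stochastic matrix $A_a$ for each $a\in\Gamma$. For $w\in\Gamma^*$, let $A_w$ be the corresponding product of matrices. Let $P(w)$ be the probability of ending in a final state after reading $w$.

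**Theorem 2.3 (Condon and Lipton [18]; see [19, Section 4]).** *For every rational $\varepsilon\in(0,1/2)$, no algorithm distinguishes the following two cases.*

- *Low: $P(w)\le\varepsilon$ for all $w$.*
- *High: $P(w)\ge1-\varepsilon$ for some $w$.*

## 3 Equivalence of Omega-Regular Reward Machines

For machines $\mathcal R_1,\mathcal R_2$ over the same alphabet, we abbreviate their values by $p_i$ and $v_i$. Their state sets $U_1,U_2$ are disjoint, with initial states $u_0^1,u_0^2$.

**Definition 3.1 (Equivalence).** The machines are *Büchi-equivalent* if $p_1=p_2$ on all MDPs. They are *equivalent* if also $v_1=v_2$ on all MDPs. For Büchi-equivalent machines, the *excess* is
$$\Delta(\mathcal R_1,\mathcal R_2)=\sup_{\mathcal M}\big(v_1(\mathcal M)-v_2(\mathcal M)\big).$$

Thus Büchi-equivalent machines are equivalent exactly when both excesses are at most $0$.

**Definition 3.2 (Jump Machine).** An $\omega$-RM is a *jump machine* if its states split into an initial part containing $u_0$ and a final part, such that

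- the final part is closed under transitions, and
- on each letter, each state has at most one successor in the initial part.

A transition from the initial to the final part is a *jump*. A jump machine is *one-shot* if its final part is deterministic. It is *prepaid* if all transitions within its final part have reward $0$.

One-shot machines have the transition structure of the strongly limit-deterministic automata used in RL [3].

**Lemma 3.3.** *If $p_1\le p_2$ on all chains, then $p_1\le p_2$ on all MDPs. For Büchi-equivalent machines, the supremum defining $\Delta$ may be restricted to chains.*

*Proof.* Fix $\mathcal M$ and $\varepsilon>0$. By Lemma 2.2, $\mathcal R_1$ has a pure finite-memory Büchi-optimal strategy with expected return at least $v_1(\mathcal M)-\varepsilon$. Let $\mathcal C$ be the chain it induces, labelled as in $\mathcal M$.

An agent in $\mathcal M$ can simulate $\mathcal C$. So every strategy for either machine on $\mathcal C$ can be played on $\mathcal M$ with the same outcome. This gives
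$$p_1(\mathcal C)=p_1(\mathcal M),\qquad v_1(\mathcal C)\ge v_1(\mathcal M)-\varepsilon,\qquad p_2(\mathcal C)\le p_2(\mathcal M),$$
and the first claim follows. If the machines are Büchi-equivalent, then $p_2(\mathcal C)=p_2(\mathcal M)$. Büchi-optimal strategies for $\mathcal R_2$ on $\mathcal C$ then remain Büchi-optimal on $\mathcal M$, so $v_2(\mathcal C)\le v_2(\mathcal M)$. ∎

### 3.1 Büchi Values: Conditioning on Acceptance

**Lemma 3.4.** *Given a Büchi automaton and sets $X,X'$ of its states, one can decide in exponential time whether some chain has a state $s$ with $p(s,u)=1$ for all $u\in X$ and $p(s,u)<1$ for all $u\in X'$.*

*Proof.* The sets $\{s:p(s,u)=1\}$ depend only on the labelled graph of the chain. By the standard fixed point for almost-sure Büchi objectives, they are the components of $\nu Y.\mu Z.\Phi(Y,Z)$, where
$$\Phi_u(Y,Z)=\bigvee_{a\in\Sigma}\ \bigvee_{u'\in\delta(u,a)}\Big(a\wedge\Box Y_{u'}\wedge\big([(u,a,u')\in F]\vee\Diamond Z_{u'}\big)\Big).$$
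This system of modal $\mu$-calculus equations is an alternating parity automaton of polynomial size. So is the required Boolean combination of its components, conjoined with the condition that every reachable vertex has exactly one label and some successor. Nonemptiness of such automata is decidable in exponential time [20], and a nonempty one accepts a finite graph [21]. Any choice of positive edge probabilities turns that graph into a chain. ∎

**Theorem 3.5.** *We have $p_1\le p_2$ on all MDPs if, and only if, $p_1(\mathcal C)=1$ implies $p_2(\mathcal C)=1$ for all chains $\mathcal C$. Hence Büchi-equivalence is decidable in exponential time.*

*Proof.* Necessity is clear. For sufficiency, take a chain $\mathcal C$ and a positional Büchi-optimal strategy $\sigma$ for $\mathcal R_1$. It induces a chain on the product states, with transition matrix $T$ and initial state $x_0$. Let $h(x)$ be the acceptance probability from $x$. We may assume $h(x_0)>0$.

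Apply Doob's transform: let $\mathcal C^+$ be the chain on $\{x:h(x)>0\}$ with transition probabilities $T(x,y)h(y)/h(x)$. The factors $h$ telescope along paths, so $\mathcal C^+$ has the law of the induced chain conditioned on acceptance.

Following $\sigma$ shows that $p_1(\mathcal C^+)=1$. Hence $\mathcal R_2$ has an almost surely accepting strategy on $\mathcal C^+$. Play it on $\mathcal C$ while simulating $\sigma$, moving arbitrarily once $h=0$. Conditioned on acceptance by $\sigma$, it accepts almost surely. Thus $p_2(\mathcal C)\ge h(x_0)=p_1(\mathcal C)$. Lemmas 3.3 and 3.4 complete the proof. ∎

### 3.2 One Jump: Undecidability

A single choice can carry unboundedly much information in the distribution of the time at which it is made. We use this to store one step of a probabilistic automaton at each possible jump time.

**Theorem 3.6.** *For every fixed $\lambda$, equivalence of $\omega$-RMs is undecidable. This holds for pairs of one-shot machines that*

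- *have the same skeleton, in which all transitions are accepting,*
- *differ only in the rewards leaving one state, and*
- *have the same value in every deterministic MDP.*

*Proof.* Take a probabilistic automaton as in Theorem 2.3 with $\varepsilon=1/4$. Let $\alpha$ be the unit row vector of $q_0$. Put $\beta(q)=-1/2$ for final $q$ and $\beta(q)=1/2$ otherwise, so that $\alpha A_w\beta=1/2-P(w)$.

The alphabet consists of $\Gamma$, a letter $\mathsf{end}$, and *tests* $(q,\kappa)\in Q\times\{-1,1\}$. The machine $\mathcal R$ has the states $\{\iota,o,c,\bot\}\cup Q\cup(Q\times\Gamma)$. It starts in $\iota$, its initial part is $\{\iota,o\}$, and its transitions are as follows.

| From | Letter | To | Reward |
|---|---|---|---|
| $\iota$ | any | $o$, $c$, or any $q\in Q$ | $0$ |
| $o$ | $a\in\Gamma$ | $o$ or any $q\in Q$ | $0$ |
| $q$ | $a\in\Gamma$ | $(q,a)$ | $0$ |
| $q$ | $\mathsf{end}$ | $\bot$ | $\beta(q)$ |
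| $q$ | $(q,\kappa)$ | $\bot$ | $\kappa$ |
| $(q,a)$ | $(q',\kappa)$ | $\bot$ | $-\kappa A_a(q,q')/2$ |
| $c$ | $(q',\kappa)$ | $\bot$ | $\kappa\alpha(q')/2$ |

In all other cases it moves to $\bot$ with reward $0$. The machine $\mathcal R'$ is the same, except that $c$ pays nothing. By Lemma 3.3, the two are equivalent exactly when, on every chain, $\mathcal R'$ can match the expected return that $\mathcal R$ obtains through $c$.

On a single word this is always possible. If the second letter is $(q',1)$, jump at once to $q'$. Otherwise $c$ pays at most $0$, and staying in $o$ as long as possible pays $0$. So the machines agree on deterministic MDPs.

*Low implies equivalence.* Let the word be $a_0a_1\cdots$, and put $\alpha_t=\alpha A_{a_1\cdots a_t}$ as long as $a_1,\dots,a_t\in\Gamma$. At such a step $t$, if the agent has not yet jumped, let it jump with probability $1/2$ to a state drawn from $\alpha_t$, and move to $o$ otherwise.

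A reward can occur only at the first letter $a_{n+1}\notin\Gamma$ with $n\ge0$. Just before this letter, the machine is in $q$ with probability $2^{-n-1}\alpha_n(q)$. If $n\ge1$, it is in $(q,a_n)$ with probability $2^{-n}\alpha_{n-1}(q)$. There are three cases.

- If $a_{n+1}=\mathsf{end}$, the expected reward is $2^{-n-1}\alpha_n\beta\ge0$. The run through $c$ earns $0$.
- If $a_{n+1}=(q',\kappa)$ and $n=0$, the expected reward is $\kappa\alpha(q')/2$, the same as through $c$.
- If $a_{n+1}=(q',\kappa)$ and $n\ge1$, the expected reward is $\kappa2^{-n-1}(\alpha_n-\alpha_{n-1}A_{a_n})(q')=0$, again the same as through $c$.

This strategy matches $c$ in expectation on every word, and therefore on every chain.

*High implies inequivalence.* Let $w=a_1\cdots a_n$ satisfy $\alpha A_w\beta<0$. Define vectors
$$y_n=-\beta,\qquad y_t=\tfrac12A_{a_{t+1}}y_{t+1}\quad(0\le t<n).$$
Build a chain $\mathcal C$ around a path $s_0,\dots,s_n$ labelled $a_0,\dots,a_n$, where $a_0\in\Gamma$ is arbitrary. All other states are absorbing. Measured from $s_0$, the chain

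- leaves the path from $s_t$ for a state labelled $(q,\kappa)$ with probability $\eta\lambda^{-t-1}\max\{\kappa y_t(q),0\}$,
- leaves it from $s_n$ for a state labelled $\mathsf{end}$ with probability $\eta\lambda^{-n-1}$, and
- otherwise leaves it from $s_n$ for a state labelled $a_0$.

For small $\eta>0$ this defines a chain.

Consider a pure strategy that jumps to $q\in Q$ at $s_t$. If $t<n$, its expected return is $\eta\big(y_t-\frac12A_{a_{t+1}}y_{t+1}\big)(q)=0$. If $t=n$, it is $\eta(y_n+\beta)(q)=0$. Every other pure strategy for $\mathcal R'$ earns nothing. So $v_{\mathcal R'}(\mathcal C)=0$, whereas moving to $c$ gives
$$v_{\mathcal R}(\mathcal C)\ge\tfrac12\eta\,\alpha y_0=-\eta\,2^{-n-1}\alpha A_w\beta>0.\qquad∎$$

The difference also affects behaviour. Give $s_0$ a second action that produces a letter of $\Gamma$, followed by $(q_0,1)^\omega$ with probability $\pi$ and by $a_0^\omega$ otherwise. Both machines value this action at $\lambda^2\pi$. For small $\pi>0$, they therefore prescribe opposite actions at $s_0$.

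### 3.3 Arbitrary Skeletons: Inapproximability

If the skeleton is not GFM, the safety of a move can depend on a quantitative comparison of two probabilities. The lexicographic order turns the outcome of this comparison into a reward. Let $\mathcal R^0$ denote $\mathcal R$ with all rewards set to $0$.

**Theorem 3.7.** *Fix $\lambda$ and a rational $\varepsilon\in(0,1/3)$. Given a prepaid machine $\mathcal R$ whose returns lie in $[-1,1]$, no algorithm distinguishes the case that $\mathcal R$ is equivalent to $\mathcal R^0$ from the case $\Delta(\mathcal R,\mathcal R^0)\ge1-3\varepsilon$. This holds even if rewards occur only in the second step.*

*Proof.* Take a probabilistic automaton as in Theorem 2.3, and let $k$ be a common denominator of its entries. Choose $f:Q\times\Gamma\times\mathbb Z_k\to Q$ such that $f(q,a,i)$ has distribution $A_a(q,\cdot)$ when $i$ is uniform.

The alphabet is $(\Gamma\times\mathbb Z_k)\cup\{\mathsf{end},\mathsf{skip}\}$. The states are the initial state $\iota$, states $x,y,z$, sinks $\top,\bot$, and the pairs in $Q\times\mathbb Z_k$. Exactly the transitions into $\bot$ are non-accepting.

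- From $\iota$, every letter leads to any of $x,y,z$.
- From $y$ and $z$, the letter $\mathsf{skip}$ leads to $\top$ and all others to $\bot$.
- From $x$, the letter $\mathsf{skip}$ leads to $\bot$ and all others to any $(q_0,i)$.
- From $(q,i)$, the letter $(a,j)$ leads to any $(f(q,a,i+j),i')$, and $\mathsf{skip}$ leads to $\top$. The letter $\mathsf{end}$ leads to $\bot$ if $q$ is final and to $\top$ otherwise.

Only $z$ pays rewards: $-1/\lambda$ on $\mathsf{skip}$ and $(1-\varepsilon)/\lambda$ on other letters. The machine is prepaid, with initial part $\{\iota,z\}$.

Consider a chain whose second letter is $\mathsf{skip}$ with probability $\pi$. Both $y$ and $z$ accept with probability $\pi$. The expected return through $z$ is
$$(1-\pi)(1-\varepsilon)-\pi.\tag{1}$$

*Low.* Let the agent move to $x$ and choose every index $i$ independently and uniformly. On each fixed word, the sums $i+j$ are independent and uniform, so the machine simulates the probabilistic automaton. It therefore accepts with probability at least $(1-\pi)(1-\varepsilon)$.

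Consequently, if moving to $z$ is safe, then (1) is at most $0$. In that case moving to $y$ is also safe, and it earns $0$. So $v_{\mathcal R}=0$ on all chains, and $\mathcal R$ is equivalent to $\mathcal R^0$ by Lemma 3.3.

*High.* Let $P(a_1\cdots a_n)\ge1-\varepsilon$. After an arbitrary first letter, let the chain produce $\mathsf{skip}^\omega$ with probability $\pi=\varepsilon$. Otherwise it produces
$$\mathsf{end}\,(a_1,j_1)\cdots(a_n,j_n)\,\mathsf{end}^\omega,$$
drawing each $j_t$ uniformly at the step where it appears. The agent fixes $i$ before $j_t$ is drawn, so every strategy through $x$ simulates the probabilistic automaton. Such a strategy accepts with probability at most $\varepsilon$. Hence moving to $z$ is safe, and (1) is at least $1-3\varepsilon$. ∎

### 3.4 GFM Skeletons: A Comparison Game

In this and the next subsection, both skeletons are GFM and accept the same language $L$. The machines are then Büchi-equivalent. We show that the infinite future influences safety only through a finite, computable summary.

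Let $I$ be the set of pairs $(u,K)$ such that $u\in U_1\cup U_2$, $K$ is a residual of $L$, and $L_u\subseteq K$. For these pairs, $p(s,u)\le\Pr_s(K)$ at every chain state $s$. Define the *type* and the *outlook* of $s$ by
$$\tau(s)=\{(u,K)\in I:p(s,u)=\Pr\nolimits_s(K)\},\qquad\theta(s)=\bigcap_{T(s,s')>0}\tau(s').$$
Let $\Theta$ be the set of all outlooks that occur in chains. For $\theta\subseteq I$, put
$$\mathrm{pre}_a(\theta)=\{(u,K)\in I:(u',a^{-1}K)\in\theta\text{ for some }u'\in\delta(u,a)\}.$$

**Lemma 3.8.** *The set $\Theta$ is computable. If $\ell(s)=a$, then $\tau(s)=\mathrm{pre}_a(\theta(s))$. If moreover $(u,K)\in\tau(s)$, then $u'\in\delta(u,a)$ is safe at $(s,u)$ exactly when $(u',a^{-1}K)\in\theta(s)$.*

*Proof.* Let $(u,K)\in I$ and $u'\in\delta(u,a)$. Then $(u',a^{-1}K)\in I$, so
$$\sum_{s'}T(s,s')\,p(s',u')\le\sum_{s'}T(s,s')\Pr\nolimits_{s'}(a^{-1}K)=\Pr\nolimits_s(K).$$
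Equality holds exactly when $(u',a^{-1}K)\in\theta(s)$. Since $p(s,u)$ is the maximum of the left side over $u'$, the last two claims follow.

For each residual $K$, take a GFM automaton for its complement, with initial state $b_K$. Run it alongside the skeletons, and declare a transition accepting when either component is. From $(u,b_K)$ with $L_u\subseteq K$, the components cannot both accept. On a chain they are controlled independently. The optimal acceptance probability is therefore $p(s,u)+1-\Pr_s(K)$, which equals $1$ exactly when $(u,K)\in\tau(s)$.

Lemma 3.4 now decides which subsets of $I$ are types. Any finitely many chain states can be made the successors of a new state. So $\Theta$ consists of the intersections of nonempty families of types. ∎

We define a game in which Challenger announces letters, outlooks and transitions of $\mathcal R_1$, and Responder answers in $\mathcal R_2$. Put $\theta_0=\{(u_0^1,L),(u_0^2,L)\}$. As the skeletons are GFM, every type contains $\theta_0$.

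- The graph $G$ has the vertices $(\theta,K,u)$ with $\theta\in\Theta\cup\{\theta_0\}$, $u\in U_1$ and $(u,K)\in\theta$. Its initial vertex is $(\theta_0,L,u_0^1)$.
- An edge from $(\theta,K,u)$ is a triple $(a,\theta',u')$ with $\theta'\in\Theta$, $\theta\subseteq\mathrm{pre}_a(\theta')$, $u'\in\delta(u,a)$ and $(u',a^{-1}K)\in\theta'$. It leads to $(\theta',a^{-1}K,u')$.
- Responder starts in $u_0^2$. In state $z$, a *legal answer* to this edge is a state $z'\in\delta(z,a)$ with $(z',a^{-1}K)\in\theta'$.

Responder maintains $(z,K)\in\theta$, so a legal answer always exists. Every vertex also has an outgoing edge: choose a chain state $s$ with $\theta\subseteq\tau(s)$, and use $a=\ell(s)$ and $\theta'=\theta(s)$.

In the game of length $n$, Challenger picks a path of $n$ edges from the initial vertex. Simultaneously, Responder picks a function that assigns legal answers to path prefixes. Challenger's payoff is the $n$-step return of $\mathcal R_1$ minus that of $\mathcal R_2$. This is a finite matrix game, so its value $g_n$ in mixed strategies is computable.

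**Theorem 3.9.** *For all $n\ge1$, we have $|\Delta(\mathcal R_1,\mathcal R_2)-g_n|\le2B\lambda^n$. Hence the excess can be computed to any precision.*

*Proof.* For the upper bound on $\Delta$, take a chain $\mathcal C$ and a positional safe strategy $\sigma$ attaining $v_1(\mathcal C)$. Along a path $s_0s_1\cdots$ of $\mathcal C$, it produces a run $u_0u_1\cdots$. We have $\theta_0\subseteq\tau(s_0)$ and $\theta(s_t)\subseteq\tau(s_{t+1})$. By Lemma 3.8, the triples $(\ell(s_t),\theta(s_t),u_{t+1})$ therefore form a path of $G$.

An agent for $\mathcal R_2$ can compute this path as it goes, and cannot influence it. Let the agent follow Responder's optimal mixed strategy for $n$ steps and play safely afterwards. Legal answers are safe by Lemma 3.8. Lemma 2.2 gives $v_1(\mathcal C)-v_2(\mathcal C)\le g_n+2B\lambda^n$, and Lemma 3.3 extends this bound to MDPs.

For the lower bound, let $\mu$ be an optimal distribution on paths for Challenger. Responder sees the first edge before answering, so the guarantee of $\mu$ is the average of its guarantees conditioned on that edge. We may thus assume that the first edge is fixed.

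For each $\theta\in\Theta$, fix a finite family $S_\theta$ of chain states whose types intersect to $\theta$. For $\eta\in(0,1)$, form a chain $\mathcal C_\eta$ from these chains by adding *inner states*: the nonempty prefixes $h$ of paths in the support of $\mu$. It starts at the prefix of length one. If $h$ ends with the edge $(a,\theta,u)$, its label is $a$ and its transitions are as follows.

- If $|h|<n$, then with probability $1-\eta$ it extends $h$ by one edge according to $\mu$. With probability $\eta$ it moves to a uniformly chosen state of $S_\theta$.
- If $|h|=n$, it moves to a uniformly chosen state of $S_\theta$.

The announced outlook is the true one, that is, $\theta(h)=\theta$. We show this by backward induction on $|h|$. An extension of $h$ by $(a',\theta',u')$ has type $\mathrm{pre}_{a'}(\theta')\supseteq\theta$. The remaining successors of $h$ have types that intersect to exactly $\theta$.

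By Lemma 3.8, the announced moves of $\mathcal R_1$ are therefore safe on inner states. Let $\mathcal R_1$ follow them and continue safely. Likewise, an optimal positional safe strategy for $\mathcal R_2$ gives legal answers on inner states, so it defines a strategy of Responder.

With probability $\zeta=(1-\eta)^{n-1}$, the chain traverses $n$ inner states. Conditioned on this event, the path has law $\mu$. Hence
$$v_1(\mathcal C_\eta)-v_2(\mathcal C_\eta)\ge\zeta\,(g_n-2B\lambda^n)-2B(1-\zeta).$$
Letting $\eta\to0$ completes the proof. ∎

### 3.5 Prepaid Jumps: Linear Programming

In Theorem 3.6, a jump is paid for at most two steps after it is made. If it is paid for immediately, Responder's optimal strategy is described by finitely many thresholds.

**Theorem 3.10.** *If both skeletons are GFM with the same language and $\mathcal R_2$ is prepaid, then $\Delta(\mathcal R_1,\mathcal R_2)$ is rational and computable. Hence equivalence of prepaid machines with GFM skeletons is decidable.*

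*Proof.* Extend each vertex of $G$ by the state that Responder reaches without jumping, or by a mark $\dagger$ once avoiding a jump has become impossible. Let $E$ be the resulting edge set and $x_0$ the initial vertex. For an edge $e$, let $x_e$ be its target and $d_e$ the reward of $\mathcal R_1$.

A Responder who has not yet jumped has at least one of two options on $e$. She may *stay* in the initial part, with reward $r_e$. Or she may *jump*, with the best legal reward $j_e$; as $\mathcal R_2$ is prepaid, nothing else about the jump matters. Unavailable options get reward $0$ by convention. At $\dagger$ we allow only jumping, with $j_e=0$.

A mixed strategy determines the probability $m(h)$ of not having jumped after the path $h$. This is $1$ on the empty path and satisfies $m(he)\in J_e(m(h))$, where
$$J_e(m)=\begin{cases}[0,m]&\text{if both options are available,}\\ \{m\}&\text{if only staying is,}\\ \{0\}&\text{if only jumping is.}\end{cases}$$
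Conversely, every such function is realised by drawing $\xi$ uniformly from $(0,1]$ and staying as long as $\xi\le m(he)$. By the minimax theorem and backward induction, $g_n=V_n(x_0,1)$, where $V_0=0$ and
$$V_{n+1}(x,m)=\max_{e\text{ from }x}\ \min_{m'\in J_e(m)}\big[d_e-(m-m')j_e-m'r_e+\lambda V_n(x_e,m')\big].\tag{2}$$

The operator in (2) is a contraction, and it preserves continuity and convexity in $m$. Its fixed point $V$ is therefore continuous and convex in $m$. Theorem 3.9 gives $\Delta=V(x_0,1)$.

If both options are available on $e$, let $t_e$ minimise the convex function $m'\mapsto m'(j_e-r_e)+\lambda V(x_e,m')$ on $[0,1]$. Put $t_e=1$ if only staying is available, and $t_e=0$ if only jumping is. In every case, $m'=\min\{m,t_e\}$ attains the inner minimum for $V$. So, starting from $t_*=1$, only the finitely many values $t_i$ with $i\in E\cup\{*\}$ occur.

For a linear order on $E\cup\{*\}$, let $i\wedge e$ be the smaller of $i$ and $e$. Consider the following linear program in the variables $t_i$ and $y(x,i)$.

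> Minimise $y(x_0,*)$ subject to these constraints. The numbers $t_i\in[0,1]$ are nondecreasing along the order. We have $t_*=1$, and $t_e$ has its prescribed value when $e$ offers only one option. For every $i$ and every edge $e$ from $x$,
> $$y(x,i)\ge d_e-(t_i-t_{i\wedge e})j_e-t_{i\wedge e}\,r_e+\lambda\,y(x_e,i\wedge e).$$

For a suitable order, the thresholds above and $y(x,i)=V(x,t_i)$ form a feasible solution of value $\Delta$.

Conversely, take a feasible solution for any order, and let $\gamma=\max_{x,i}\big(V(x,t_i)-y(x,i)\big)$. Since $t_{i\wedge e}\in J_e(t_i)$, the fixed point equation gives $\gamma\le\lambda\gamma$. Thus $\gamma\le0$ and $y(x_0,*)\ge\Delta$.

So $\Delta$ is the least optimum of finitely many rational linear programs. To decide equivalence, compare the languages and then compute both excesses. ∎

The theorem still applies if a deterministic reward machine $\mathcal D$ adds its rewards to those of $\mathcal R_2$, including after the jump. On chains this adds $\mathbb E_{\mathcal C}\mathcal D$ to the value, so we can subtract $\mathcal D$ from $\mathcal R_1$ instead.

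### 3.6 Deterministic Rewards: Pruning

Call $\mathcal R$ *separable* if it is equivalent to the product of a GFM Büchi automaton and a deterministic reward machine $\mathcal D$. We write $\mathcal D(w)$ for the return of $\mathcal D$ on $w$.

Let $L=L_{u_0}$. The *hindsight return* $H(w)$ is the supremum of the returns of accepting runs on $w$ if $w\in L$, and of all runs on $w$ otherwise. On a lasso, $v_{\mathcal R}(w)=H(w)$. The function $H$ is Borel, because the first $n$ letters and the set of states accepting the remaining suffix determine it within $B\lambda^n$. Call $\mathcal R$ *lossless* if, for every chain $\mathcal C$,
$$p_{\mathcal R}(\mathcal C)=\Pr\nolimits_{\mathcal C}(L)\quad\text{and}\quad v_{\mathcal R}(\mathcal C)=\mathbb E_{\mathcal C}H.$$
This is the analogue of the GFM property for machines with rewards.

A state is *good* if the skeleton started in it is GFM. A transition $(u,a,u')$ is *faithful* if $u$ and $u'$ are good and $L_{u'}=a^{-1}L_u$. A *pruning* selects one faithful transition for each good state and letter. If $u_0$ is good, a pruning is a deterministic reward machine.

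**Theorem 3.11.** *The following are equivalent, and decidable in exponential time.*

1. *$\mathcal R$ is separable.*
2. *$\mathcal R$ is lossless.*
3. *The state $u_0$ is good, and some pruning $\mathcal D$ satisfies $H\le\mathcal D$ on all words.*

*In this case $\mathcal R$ is equivalent to the product of its skeleton and that pruning.*

*Proof.* We use three observations.

(a) *If a deterministic $\mathcal D$ satisfies $H\le\mathcal D$ on lassos, it does so on all words.* Every prefix of an accepting run extends to an accepting run on a lasso. Every prefix of a run on a word outside $L$ extends to a run on a lasso outside $L$. The claim follows by continuity of returns.

(b) *If $u_0$ is good, the return of a safe strategy on a chain is almost surely at most $H(w)$.* Switch to a Büchi-optimal strategy after $n$ steps. The resulting strategy accepts with probability $\Pr_{\mathcal C}(L)$, so almost surely it accepts whenever $w\in L$. Its return is thus almost surely at most $H(w)$. The switch changes the return by at most $2B\lambda^n$, and $n$ is arbitrary.

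(c) *Faithful transitions are safe in every chain. Every unfaithful transition $(u,a,u')$ from a good state has a witness: a chain state $s'$ such that the transition is unsafe at each $a$-labelled state with successor $s'$.* Indeed, for good $u$ and $\ell(s)=a$, the transition is safe exactly when $p(s',u')=\Pr_{s'}(a^{-1}L_u)$ for all successors $s'$ of $s$. This always holds for a faithful transition. It fails on some chain if $u'$ is not good, and on some lasso if $L_{u'}\ne a^{-1}L_u$.

*(1) implies (2).* Let $\mathcal R$ be equivalent to the product of $\mathcal A$ and $\mathcal D$. Evaluating on lassos shows that $\mathcal A$ accepts $L$ and that $H=\mathcal D$ on lassos. Hence $p_{\mathcal R}(\mathcal C)=\Pr_{\mathcal C}(L)$ for all chains. By (a) and (b),
$$\mathbb E_{\mathcal C}\mathcal D=v_{\mathcal R}(\mathcal C)\le\mathbb E_{\mathcal C}H\le\mathbb E_{\mathcal C}\mathcal D.$$

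*(2) implies (3).* The state $u_0$ is good by definition. Suppose that (3) fails. By (a), each pruning $\mathcal D$ has a lasso $w_{\mathcal D}$ with $H(w_{\mathcal D})>\mathcal D(w_{\mathcal D})$.

Build a chain with a *hub* $s_a$ labelled $a$ for every letter. The successors of each hub are all hubs, one witness for each unfaithful transition from a good state, and all states of all the lassos $w_{\mathcal D}$. Let $\sigma$ be a positional safe strategy that is optimal from every state. By (c), its choices at hubs and good states form a pruning $\mathcal D$.

Start at the hub of the first letter of $w_{\mathcal D}$. With positive probability, the chain generates the first $n$ letters of $w_{\mathcal D}$ at hubs and the rest inside the lasso. The return of $\sigma$ is then at most $\mathcal D(w_{\mathcal D})+2B\lambda^n$, which is less than $H(w_{\mathcal D})$ for large $n$. Together with (b), this gives $v_{\mathcal R}(\mathcal C)<\mathbb E_{\mathcal C}H$, a contradiction.

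*(3) implies (1).* Following $\mathcal D$ is safe by (c). With (b), we obtain
$$\mathbb E_{\mathcal C}\mathcal D\le v_{\mathcal R}(\mathcal C)\le\mathbb E_{\mathcal C}H\le\mathbb E_{\mathcal C}\mathcal D.$$
So $\mathcal R$ agrees on chains with the product of its skeleton and $\mathcal D$. Lemma 3.3 extends this to MDPs.

*Deciding (3).* Good states and faithful transitions are computable in exponential time, and there are at most exponentially many prunings. By the extension argument in (a), $H\le\mathcal D$ holds exactly when $\mathcal D$ bounds the returns of

- all runs that visit only states with nonempty language, and
- all runs on words whose prefixes $x$ all satisfy $x^{-1}L\ne\Sigma^\omega$.

The first family consists of the infinite paths in a subgraph of $\mathcal R\times\mathcal D$. The second consists of the infinite paths in a subgraph of its product with the subset construction of $\mathcal R$. Both graphs are computable in exponential time. In each, a linear program finds the largest discounted difference of rewards. ∎

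**Corollary 3.12.** *Equivalence is decidable in exponential time if one of the machines is separable, and in particular if one is deterministic.*

*Proof.* Test both machines for separability. If both pass, compare their languages and the functions computed by their prunings. ∎

A discounted-sum automaton on infinite words is an $\omega$-RM in which all transitions are accepting. It is history-deterministic exactly when it is determinisable by pruning [11, Theorem 23], that is, when some pruning computes $H$.

**Corollary 3.13.** *History-determinism of discounted-sum automata on infinite words is decidable in polynomial time, even if $\lambda$ is part of the input.*

*Proof.* Here all transitions are faithful, $H$ is continuous, and every pruning is at most $H$. Take the chain with one state per letter and uniform transitions. By linear programming, compute a positional strategy on the product that is optimal from every state. It is a pruning $\mathcal D^*$.

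If some pruning computes $H$, then $\mathbb E\mathcal D^*\ge\mathbb EH$ for every first letter. Continuity and full support then force $\mathcal D^*=H$. So it suffices to test $H\le\mathcal D^*$, which is one linear program on $\mathcal R\times\mathcal D^*$. ∎

## 4 Conclusion

A single delegated choice makes equivalence of $\omega$-regular reward machines undecidable. With GFM skeletons, however, the effect of a rewrite can be determined to any precision over all environments at once, and exactly for prepaid machines. Both conclusions fail without the GFM hypothesis. Whether a machine needs nondeterministic rewards at all is always decidable.

We leave two questions open. The first is whether equivalence is decidable when a jump is paid for one step later, the case between Theorems 3.6 and 3.10. The second is the exact complexity of the prepaid case.
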